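# THE WHITE-NOISE LIMIT AS A WORST CASE FOR FIRST-ORDER NONLINEAR LOOPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Bar-Ness noticed in simulations that the diffusion limit of a nonlinear loop with a wide-band input tends to overestimate the error. They left open how generally this is true. We prove the rule for every stable first-order loop with a monotone $C^1$ characteristic, a constant signal, and additive stationary Gaussian noise whose covariance is nonnegative and integrable. At every bandwidth, the long-run average of each convex function of the error is at most its value for the limit diffusion. The mean time to cross a threshold is at least its value for that diffusion. If the slope is bounded, a second white-noise model bounds the error from below.

The upper bound extends to a class of non-Gaussian Markov noises. Without monotonicity, it can fail by an arbitrarily large factor. For a first-order loop with a hard limiter and Gauss–Markov noise, we prove the rule for smooth even convex costs of polynomial growth, at all sufficiently large bandwidths. There the characteristic is either sinusoidal, or smooth, odd, monotone and of linear growth.

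## I. Introduction

A diffusion approximation describes a system in the limit of infinite bandwidth, but it is always used at some finite bandwidth. A limit theorem does not tell the designer whether the resulting estimate is optimistic or pessimistic. Kushner and Bar-Ness [1] reported that, in simulations of a phase-locked loop with a limiter, the mean square error often rose toward its limit as the bandwidth grew. They pointed out that such a rule would turn limit results into upper bounds, and that its range of validity was unknown.

This paper establishes the rule for a large class of first-order loops. The basic system is

$$(1.1)\qquad \dot x=-f(x)+n(t).$$

If an integrator is fed by $s+n-G(x)$, where $s$ is a constant signal, then $f=G-s$. We therefore call $f(x)$ the error. Let $n(\cdot)$ have covariance $\rho(\cdot)$, and set $R=\int_0^\infty\rho(t)dt$. The wide-band scaling $n(t/\varepsilon^2)/\varepsilon$ leaves $R$ unchanged. The corresponding white-noise model is

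$$(1.2)\qquad dX=-f(X)dt+\sqrt{2R}\,dB .$$

Write $\langle\cdot\rangle_R$ for the mean under its invariant density, which is proportional to $\exp(-R^{-1}\int_0^xf)$.

The main result is Theorem 3. Suppose that $f$ is $C^1$, is nondecreasing and takes both signs, and that $n(\cdot)$ is stationary Gaussian with $\rho\ge0$ and $R<\infty$. Then

$$(1.3)\qquad \limsup_{T\to\infty}\frac1T\int_0^TE\varphi(f(x(t)))\,dt\le\langle\varphi(f)\rangle_R\quad\text{for every convex }\varphi .$$

There is no small parameter in (1.3). The characteristic can be asymmetric, and it can have dead zones, saturation or arbitrarily fast growth. The noise need not be Markovian or satisfy a mixing condition.

For the noise of [1], $\rho(t)=(R/\tau)e^{-|t|/\tau}$. If $0\le k\le f'\le K$, the theorem places the error, in the sense of (1.3), between the errors of the white-noise models with intensities

$$(1.4)\qquad \frac{R}{1+K\tau}\quad\text{and}\quad\frac{R}{1+k\tau}.$$

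The two bounds coincide for a linear loop.

When the noise passes through a hard limiter, as in [1], it is no longer additive. For this case we compute the first correction to the limit and show that it has the predicted sign. The result covers the first-order phase-locked loop.

For linear $f$, the comparison is elementary, since the error is Gaussian; see Anderson [2] for the general principle. For nonlinear $f$, the cost need not be a convex functional of the input, and in general no formula for the steady-state law is known. The coloured-noise literature offers closure approximations [3], [4], expansions for short correlation times [5], and weak-noise asymptotics [6]. Nourdin, Peccati and Viens [7] prove inequalities for an equation with monotone drift, but they compare the solution with the noise that drives it. We know of no earlier comparison of a general monotone loop with its own diffusion limit that holds at every bandwidth.

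Several of the tools are borrowed. The Gaussian identity in Theorem 1 is the Furutsu–Novikov formula [8], which also underlies [4]. Comparing processes through the convexity of a backward solution is a known method for diffusions [9], [10], and our use of the Poisson equation follows Stein [11]. Sections VII and VIII use perturbed test functions, as in [1], [12]. The new observation is that monotonicity of $f$ supplies both of the signs needed for (1.3). It bounds the effective noise intensity along each path, and it makes the Poisson solution convex for every convex cost on the error.

Three matters remain open. We do not treat loops of higher order. For the limiter, the rule is proved only at sufficiently large bandwidth. Monotonicity in the bandwidth is obtained only in the weaker forms noted after Theorems 3 and 7.

Section II lists the assumptions, and Section III contains two auxiliary results. The comparison theorems are in Sections IV and V, and a counterexample is in Section VI. Sections VII and VIII concern the limiter.

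## II. Model Assumptions

These assumptions apply in Sections III to V.

**1. The loop.** The function $f$ is $C^1$, is nondecreasing and takes both signs. The origin is chosen so that $f(0)=0$. Fix $k$ and $K$ with $0\le k\le f'\le K\le\infty$; the choice $k=0$, $K=\infty$ is always allowed. The initial condition $x_0$ is not random. Since $xf(x)\ge0$,

$$(2.1)\qquad |x(T)|+\int_0^T|f(x(t))|dt\le|x_0|+\int_0^T|n(t)|dt .$$

This gives the integrability needed below. For $r>0$, let $m_r$ be the probability density satisfying $rm_r'=-fm_r$, and let $\langle\cdot\rangle_r$ denote the mean under $m_r$. Note that $\langle f\rangle_r=0$.

**2. The noise.** Either of two models can be used.

(N1) The process $n(\cdot)$ is centered, stationary and Gaussian, with continuous paths and $\rho(0)>0$. Define

$$R_\lambda=\sup_{t\ge0}\int_0^t\rho(s)e^{-\lambda s}ds,\qquad R^*=R_k,$$

and assume that $R^*<\infty$. If $\rho\ge0$, then $R^*\le R$.

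(N2) $n=V'(\xi)$, where $\xi(\cdot)$ is the stationary solution of $d\xi=-V'(\xi)dt+\sqrt{2R}\,dB$. Here $V''$ is bounded and continuous, and $\int(1+\xi^2)e^{-V/R}d\xi<\infty$. Set $R^*=R$.

Under (N2), $\int_0^tn=\sqrt{2R}B(t)-\xi(t)+\xi(0)$, so (1.2) is again the white-noise model. This noise can be bounded. An example is the soft limiter $V'=\tanh$.

**3. The costs.** Let $\mathcal C$ be the class of continuous functions $c=f\theta$, where $\theta$ is nondecreasing and $\theta(0)=0$. If $\varphi$ is convex and $\beta$ is a subgradient of $\varphi$ at $0$, then

$$(2.2)\qquad \varphi(f)-\varphi(0)-\beta f\in\mathcal C .$$

If $f(x)/x$ is positive and nonincreasing in $|x|$ on each half-line, then $\mathcal C$ also contains $|x|^p$ for all $p\ge1$. Write

$$A_Tc=\frac1T\int_0^TEc(x(t))dt .$$

## III. Some Preliminary Results

**Theorem 1.** *For each $t$ there is a bounded random variable $\Gamma(t)\le R^*$ such that*

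$$(3.1)\qquad E\,n(t)\psi(x(t))=E\,\Gamma(t)\psi'(x(t))$$

*for all $\psi\in C^1$ with bounded derivative. Under (N1), if $\rho\ge0$ and $K<\infty$, then $\Gamma(t)\ge\int_0^t\rho(s)e^{-Ks}ds$. In all cases,*

$$(3.2)\qquad Ex^2(T)\le x_0^2+2R^*T .$$

**Proof.** Fix $t$. Perturb the input at time $t-s$ in the direction $h(s)$, $0\le s\le t$. The resulting derivative of $x(t)$ is

$$(3.3)\qquad \int_0^th(s)J(s)ds,\qquad J(s)=\exp\Big(-\int_{t-s}^tf'(x(v))dv\Big).$$

The function $e^{ks}J(s)$ is positive and nonincreasing, and it equals $1$ at $s=0$. By the second mean value theorem,

$$(3.4)\qquad \int_0^th(s)J(s)ds\le\sup_{0\le v\le t}\int_0^vh(s)e^{-ks}ds .$$

The same inequality holds with $k$ replaced by $0$.

Assume (N1), and put $\zeta=n(t)$. Then $n(t-s)-\zeta\rho(s)/\rho(0)$, $s\le t$, is independent of $\zeta$. Integration by parts in $\zeta$ gives (3.1), where $\Gamma(t)$ is (3.3) with $h=\rho$. The upper bound follows from (3.4). The lower bound follows from $J(s)\ge e^{-Ks}$.

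Assume (N2). By reversibility, $\hat\xi(s)=\xi(t-s)$ solves the same Itô equation as $\xi$, with a Brownian motion independent of $\hat\xi(0)$. The density of $\hat\xi(0)$ is proportional to $e^{-V/R}$. Hold the Brownian motion fixed and integrate by parts in $\hat\xi(0)$. This gives (3.1), where $\Gamma(t)$ is (3.3) with

$$h(s)=RV''(\hat\xi(s))\exp\Big(-\int_0^sV''(\hat\xi(v))dv\Big).$$

Since $\int_0^sh=R[1-\exp(-\int_0^sV''(\hat\xi))]\le R$, inequality (3.4) with $k=0$ gives $\Gamma(t)\le R$.

Finally, $x^2(T)\le x_0^2+2\int_0^Tn(t)x(t)dt$. Taking $\psi(x)=x$ in (3.1) gives (3.2). Q.E.D.

**Theorem 2.** *Let $r>0$ and $c=f\theta\in\mathcal C$, where $\theta$ is constant on each side of a compact interval. Define*

$$\psi(x)=\frac1{rm_r(x)}\int_x^\infty(c-\langle c\rangle_r)m_r\,dy .$$

*Then $\psi$ and $\psi'$ are bounded and continuous, and*

$$(3.5)\qquad f\psi-r\psi'=c-\langle c\rangle_r,\qquad \psi'\ge0,\qquad |\psi(x)|\le\frac{\langle c\rangle_r}{rm_r(x)} .$$

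**Proof.** Write $m=m_r$. Differentiation gives the equation. The last bound holds because the integral defining $\psi$ is a difference of two numbers in $[0,\langle c\rangle_r]$.

The map $\theta\mapsto\psi$ is linear, and it fixes constants. Off a countable set, $\theta$ is a constant plus a mixture of steps $I\{x>b\}$. The mixing measure is finite and positive and has compact support. Thus it suffices to examine one step.

Let $H$ be the distribution function of $m$. Since $fm=-rm'$, the step at $b$ yields the continuous function

$$\psi_b(x)=\begin{cases}m(b)H(x)/m(x),&x\le b,\\ 1-m(b)(1-H(x))/m(x),&x\ge b.\end{cases}$$

Now

$$\Big(\frac Hm\Big)'=1+\frac{fH}{rm}=\frac1{rm(x)}\int_{-\infty}^x(f(x)-f(y))m(y)dy\ge0,$$

$$-\Big(\frac{1-H}m\Big)'=1-\frac{f(1-H)}{rm}=\frac1{rm(x)}\int_x^\infty(f(y)-f(x))m(y)dy\ge0 .$$

Hence $\psi_b$ is nondecreasing, with values in $[0,1]$. The first derivative above is at most $1$ for $x\le0$, and the second is at most $1$ for $x\ge0$. So $\psi_b'$ is bounded, uniformly for $b$ in a compact set. Q.E.D.

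## IV. The Comparison Theorem

**Theorem 3.** *Assume the conditions of Section II, and let $r\ge R^*$. For each $c\in\mathcal C$ and $T>0$,*

$$(4.1)\qquad A_Tc\le\langle c\rangle_r\Big[1+\frac{|x_0|+(x_0^2+2rT)^{1/2}}{rm_r(x_0)T}\Big].$$

*If $c\in\mathcal C$, or if $c=\varphi(f)$ with $\varphi$ convex, then*

$$(4.2)\qquad \limsup_{T\to\infty}A_Tc\le\langle c\rangle_r .$$

*If (N1) holds with $\rho\ge0$, and $K<\infty$, then for the same costs*

$$(4.3)\qquad \liminf_{T\to\infty}A_Tc\ge\langle c\rangle_{R_K} .$$

**Proof. Part 1.** Let $c$ and $\psi$ be as in Theorem 2, and let $\Psi'=\psi$. The time derivative of $\Psi(x(t))$ is $\psi(x)(n-f(x))$. By (3.1) and (3.5),

$$(4.4)\qquad A_Tc-\langle c\rangle_r=\frac1T\int_0^TE(\Gamma(t)-r)\psi'(x(t))dt-\frac{E\Psi(x(T))-\Psi(x_0)}T .$$

This identity holds for every $r>0$. If $r\ge R^*$, the integral is nonpositive, because $\Gamma\le r$ and $\psi'\ge0$. Since $\Psi$ is convex,

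$$\Psi(x(T))-\Psi(x_0)\ge-|\psi(x_0)|\,|x(T)-x_0| .$$

Now (3.2) and the last bound in (3.5) give (4.1).

For the lower bound, use (4.4) with $r=R_K$. Then $\Gamma(t)-r\ge-\int_t^\infty\rho(s)e^{-Ks}ds$, and this bound tends to zero. Also, $\psi'$ is bounded and nonnegative. The last term of (4.4) tends to zero by (3.2), since $\Psi$ is Lipschitz. This proves (4.3) for these costs.

**Part 2.** For general $c=f\theta\in\mathcal C$, set $c_N(x)=f(x)\theta(\max(-N,\min(x,N)))$. Part 1 applies to $c_N$, and $0\le c_N\uparrow c$. Monotone convergence gives (4.1), and hence (4.2). Since $A_Tc\ge A_Tc_N$, it also gives (4.3).

Finally, $A_Tf=(x_0-Ex(T))/T\to0$ by (3.2), and $\langle f\rangle_r=0$. By (2.2), both (4.2) and (4.3) extend to $c=\varphi(f)$. Q.E.D.

**Remarks.** When $\rho\ge0$, the choice $r=R$ gives (1.3). For the exponential covariance, $R_\lambda=R/(1+\lambda\tau)$, which gives (1.4). Letting $\tau\to0$ in (4.3) shows that, when $K<\infty$, the white-noise value is exactly the supremum over all bandwidths.

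For the same covariance, suppose that $0<k\le K<\infty$ and $\tau_2\ge(K/k)\tau_1$. Take $r=R/(1+K\tau_1)$. Then (4.2) and (4.3) show that the cost at $\tau_2$ is at most the cost at $\tau_1$.

Some restriction on $\rho$ is needed in (1.3). For $f(x)=kx$, the mean square error is $k\int_0^\infty\rho(s)e^{-ks}ds$. This is positive even for a band-pass noise with $R=0$. For an oscillating covariance, (4.2) still holds with $r=R_0$, provided that $R_0$ is finite. For ideal low-pass noise, $R_0=(2/\pi)\mathrm{Si}(\pi)R<1.18R$ at every bandwidth.

## V. The Time to Loss of Lock

The limit is also pessimistic for one-sided threshold crossings.

**Theorem 4.** *Let $f$ be as in Section II. Assume (N1), with $\rho\ge0$ and $R<\infty$. Let $b>\max(x_0,0)$. Let $T_b$ and $\hat T_b$ be the first times that (1.1) and (1.2), respectively, exceed $b$ when started at $x_0$. Then*

$$Ee^{-\lambda T_b}\le Ee^{-\lambda\hat T_b}\quad\text{for all }\lambda>0,\qquad\text{and}\qquad ET_b\ge E\hat T_b .$$

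**Proof. Part 1.** For $x\le b$, let $w(x)=E_xe^{-\lambda\hat T_b}$. This function is positive and increasing, $w(b)=1$, and $Rw''-fw'=\lambda w$. Differentiating the equation gives

$$R(m_Rw'')'=(\lambda+f')w'm_R\ge0 .$$

Suppose that $w''(x_1)<0$. Since $m_R$ is bounded, $w''$ is then below a negative constant on $(-\infty,x_1]$. This contradicts $w>0$. So $w$ is convex. It follows that $w'$ is bounded and, by the equation, so is $w''$.

Extend $w$ as a $C^2$ function by setting $w''(x)=w''(b)e^{b-x}$ for $x>b$. Since $\lambda w+fw'$ is nondecreasing on $[b,\infty)$, the inequality $Rw''-fw'\le\lambda w$ holds on the whole line.

**Part 2.** Choose a nondecreasing $q\in C^1$, with $q$ and $q'$ bounded, that vanishes on $(-\infty,b]$ and is positive elsewhere. Set

$$Z(t)=\exp\Big(-N\int_0^tq(x(s))ds\Big).$$

Use the variable $\zeta=n(t)$ of Theorem 1. Since $\rho\ge0$, each $x(s)$, $s\le t$, is nondecreasing in $\zeta$. Hence $Z(t)$ is nonincreasing in $\zeta$. Since $w'\ge0$ and $w''\ge0$, integration by parts gives

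$$E\,n(t)w'(x(t))Z(t)\le R\,E\,w''(x(t))Z(t).$$

Differentiate $e^{-\lambda t}w(x(t))Z(t)$ in $t$, integrate, and take expectations. By Part 1, and since $w\ge1$ wherever $q>0$,

$$w(x_0)\ge E\int_0^\infty e^{-\lambda t}Nq(x(t))Z(t)dt=1-\lambda E\int_0^\infty e^{-\lambda t}Z(t)dt .$$

As $N\to\infty$, $Z(t)\to I\{t\le T_b\}$, so the right side tends to $Ee^{-\lambda T_b}$. The inequality for the means follows from $(1-e^{-\lambda T})/\lambda\uparrow T$ as $\lambda\downarrow0$. Q.E.D.

## VI. Failure of the Rule Without Monotonicity

A unique, globally stable lock point is not enough for (1.3).

**Theorem 5.** *Let $n(\cdot)$ be stationary Gaussian with $\rho(t)=e^{-|t|}$, so that $R=1$. There are bounded odd $C^1$ functions $f_H$, with $xf_H(x)>0$ for $x\ne0$, such that*

$$\lim_{H\to\infty}\langle f_H^2\rangle_1=0,\qquad \liminf_{H\to\infty}\liminf_{T\to\infty}A_Tf_H^2>0 .$$

**Proof.** For large $H$, let $f=f_H$ equal $x$ on $[0,1]$. On the next three intervals of length $1/H$, let it rise to $H$, stay at $H$, and fall to $H^{-2}$. Let it equal $H^{-2}$ thereafter.

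With $U=\int_0^xf$, we have $U\le4+H^{-2}|x|$. Hence $\int e^{-U}\ge2e^{-4}H^2$. Also, $\int f^2e^{-U}\le H\int|f|e^{-U}=2H$. Thus $\langle f^2\rangle_1\le e^4/H$.

Let $\bar E$ denote a limit of time-averaged expectations along a sequence $T\to\infty$. Suppose that $\bar Ef^2\to0$ along a sequence of values of $H$. For bounded, piecewise smooth, Lipschitz $\psi$, the equations for $\psi(x)$ and $n\psi(x)$ give

$$(6.1)\qquad \bar E\psi'(x)(n-f)=0,\qquad \bar En\psi(x)=\bar E\psi'(x)n(n-f).$$

Let $\psi$ rise linearly from $0$ to $1$ across the middle interval, where $f=H$, and be constant elsewhere. The first identity gives

$$\bar E\psi'|n-H|\le2HE(n-H)^+\le2He^{-H^2/2}.$$

Since $\psi$ has a nonnegative primitive, $\bar Ef\psi\le\bar En\psi$. The second identity and Schwarz's inequality now give

$$H^{-2}\bar E\psi\le\bar Ef\psi\le\big(2He^{-H^2/2}\big)^{1/2}\big(H\,En^2|n-H|\big)^{1/2}.$$

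Thus $\bar E\psi\to0$, and the same argument applies on the negative half-line. Together with $\bar Ef^2\to0$, this shows that $\bar E\min(x^2,1)\to0$.

Now take $\psi=\arctan$ in the second identity of (6.1). The left side tends to $0$ and the right side tends to $1$, a contradiction. Q.E.D.

## VII. The Loop with a Limiter; Moment Bounds

Let $z(\cdot)$ be the stationary Gauss–Markov process with covariance $\exp(-|t|/\varepsilon^2)$, where $\varepsilon\le1$. Consider

$$(7.1)\qquad \dot x=\varepsilon^{-1}g(u),\qquad u=z-\varepsilon G(x),\qquad x(0)=x_0 .$$

For $g=\operatorname{sign}$, this is the system of [1] with a single integrator, after a change of units. We also allow the linear gain $g(u)=u$.

**Assumptions.** The function $G$ is odd and smooth, and each of its derivatives is bounded. In addition, one of the following holds:

(i) $xG(x)\ge\delta x^2$ for some $\delta>0$ and all large $|x|$;

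(ii) $G$ has period $2\pi$, and $x$ is taken modulo $2\pi$.

Monotonicity is not assumed. It is convenient to use $(x,u)$ as the state, since the discontinuity then stays at $u=0$. We have

$$(7.2)\qquad du=-[\varepsilon^{-2}u+\varepsilon^{-1}G(x)+G'(x)g(u)]dt+\sqrt2\,\varepsilon^{-1}dB .$$

A weak solution exists by Girsanov's theorem, and the results below apply to any nonanticipative solution. The time spent at $u=0$ is zero, so the limiter need not be smoothed.

**Definitions.** Let $\gamma(\cdot)$ denote the standard normal mean, and let $Q=\partial_u^2-u\partial_u$. For piecewise continuous $\phi$ of polynomial growth, let $w=S\phi$ solve $Qw=\gamma(\phi)-\phi$ with $\gamma(w)=0$. Specifically,

$$w'(u)=e^{u^2/2}\int_u^\infty(\phi(v)-\gamma(\phi))e^{-v^2/2}dv .$$

Both $w$ and $w'$ are locally Lipschitz and of polynomial growth, so Itô's formula applies to $w$. The operator $S$ is symmetric with respect to $\gamma$ and preserves parity. Set

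$$\chi=Sg,\qquad \ell=\gamma(g\chi),\qquad \mu=\gamma(\chi'),\qquad \nu=\mu/\ell .$$

For the linear gain, $\chi=u$ and $\ell=\mu=1$. For the limiter, $\chi'=M(|u|)$, where $M(u)=e^{u^2/2}\int_u^\infty e^{-v^2/2}dv$ is Mills' ratio; here $\ell=\ln2$ and $\mu=\sqrt{2/\pi}$. In both cases, $(1+|u|)^{-1}\le\chi'\le2$.

The limit diffusion of [1] is

$$(7.3)\qquad dX=-\mu G(X)dt+\sqrt{2\ell}\,dB .$$

From now on, $m$ denotes its invariant density, which is proportional to $\exp(-\nu\int_0^xG)$. The mean and covariance under $m$ are written $\langle\cdot\rangle$ and $\operatorname{Cov}$.

**Theorem 6.** *For each $j$, $\limsup_TA_T(|x|^j+|u|^j)$ is bounded uniformly in $\varepsilon$. For fixed $\varepsilon$, $E(|x(T)|^j+|u(T)|^j)=o(T)$.*

**Proof.** Only case (i) needs proof. Put $y=\varepsilon G(x)$, and let $j$ be odd. The function $\int_0^x(\varepsilon G)^j$ is bounded below, and its time derivative is $\varepsilon^{-1}y^jg(z-y)$. For the limiter, $y^jg(z-y)\le2|z|^j-|y|^j$. For the linear gain, it is at most $(z^{j+1}-y^{j+1})/(j+1)$. This bounds the averaged moments of $y$, and hence those of $u$, uniformly in $\varepsilon$.

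Since $|\dot y|\le C(1+|u|)$, we get $Ey^{2j}(T)=O(T)$. So every moment of $u(T)$ is $O(\sqrt T)$.

For any integer $j\ge1$, let $a(x)=2jx^{2j-1}$. The function $x^{2j}+\varepsilon a(x)\chi(u)$ is at least $-Cu^{2j}$. Its drift is

$$a'g\chi-aG\chi'-\varepsilon aG'g\chi'\le-\frac{\delta x^{2j}}{1+|u|}+C(1+|x|^{2j-1})(1+u^2).$$

Consider separately the cases where $|x|$ is above and below a large multiple of $(1+|u|)^3$. The right side is then seen to be at most $-|x|^{2j-1}+C'(1+|u|)^{6j}$. This bounds the averaged moments of $x$. The estimate for $x(T)$ follows as it did for $y(T)$. Q.E.D.

## VIII. The Rule at Large Bandwidth

Let $\mathcal P$ be the class of smooth functions whose derivatives of all orders have polynomial growth. In case (ii), functions of $x$ are also required to be periodic. Put $W(x)=\int_0^xG^3$.

**Theorem 7.** *Assume the conditions of Section VII. Let $\varphi\in\mathcal P$ be even and convex, with $\varphi(0)=0$ and $\varphi(G)\not\equiv0$. Then both the upper and the lower limit of $A_T\varphi(G)$, as $T\to\infty$, are equal to*

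$$\langle\varphi(G)\rangle-\kappa\varepsilon^2+O(\varepsilon^4),$$

*where*

$$(8.1)\qquad \ell\kappa=\operatorname{Cov}\Big(\varphi(G),\ \alpha_1\big(\tfrac\nu2G^2-G'\big)+\big(\tfrac12\beta_1-\alpha_2\big)G^2+(\nu\alpha_2+\beta_2)W\Big).$$

*For the linear gain, $\alpha_1=1$ and $\alpha_2=\beta_1=\beta_2=0$. For the limiter, to four decimal places,*

$$(8.2)\qquad \alpha_1=0.2181,\quad \alpha_2=0.0231,\quad \beta_1=0.1468,\quad \beta_2=0.0137 .$$

*For the linear gain, $\kappa>0$ for every such $G$. For the limiter, $\kappa>0$ if $G$ is nondecreasing or is a positive multiple of $\sin x$.*

**Remark.** In these cases the limit is approached from below. For small $\varepsilon$, the cost also increases when $\varepsilon$ is reduced by any fixed factor. For the limiter with $G(x)=x$, the mean square error is approximately $0.8687-0.4973\varepsilon^2$. For the linear gain, the correction to the density is known [3], [5]; the point here is the sign of $\kappa$.

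**Proof. Part 1. Averaging identities.** Let $\bar E$ denote the limit of $A_T$ along a sequence on which the finitely many averages used below converge. By Theorem 6, all $O(\cdot)$ terms are uniform in the choice of sequence.

Let $a\in\mathcal P$ and $w=S\phi$. Itô's formula for $a(x)w(u)$ and Theorem 6 give

$$(8.3)\qquad \bar Ea\phi=\gamma(\phi)\bar Ea+\varepsilon\bar E[a'gw-aGw']-\varepsilon^2\bar EaG'gw' .$$

Thus $\bar Ea\phi=\gamma(\phi)\bar Ea+O(\varepsilon)$. If $\phi$ is even, then $gw$ and $w'$ are odd, and the error improves to $O(\varepsilon^2)$.

An odd $a$ has a primitive in $\mathcal P$, so $\bar Eag=0$. Taking $\phi=g$ in (8.3) gives

$$(8.4)\qquad \bar E[a'g\chi-aG\chi']=\varepsilon\bar EaG'g\chi'\qquad(a\text{ odd}).$$

Here $g\chi$ and $\chi'$ are even, while $g\chi'$ is odd. Therefore

$$(8.5)\qquad \bar Ea'=\nu\bar EaG+O(\varepsilon^2)\qquad(a\text{ odd}).$$

Set $D=\nu\chi-u$. For odd $\phi$, we have $\gamma(gw)=\gamma(\chi\phi)$ and $\gamma(w')=\gamma(u\phi)$. So, for odd $a$ and odd $\phi$, (8.3) and (8.5) give

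$$(8.6)\qquad \bar Ea\phi=\varepsilon\gamma(D\phi)\bar EaG+O(\varepsilon^3).$$

Now let $a$ and $\phi$ be even. Insert (8.6) into (8.3), and apply (8.5) to $aG$. The result is

$$(8.7)\qquad \bar Ea\phi=\gamma(\phi)\bar Ea+\varepsilon^2\bar Ea[e_1(\phi)G'+e_2(\phi)G^2]+O(\varepsilon^4),$$

where

$$e_1(\phi)=-\gamma(Dgw+gw'),\qquad e_2(\phi)=\gamma(\nu Dgw-Dw').$$

Define

$$\alpha_i=-e_i(g\chi),\qquad \beta_1=e_1(\chi')+\gamma(Dg\chi'),\qquad \beta_2=e_2(\chi').$$

Substituting (8.6) and (8.7) into (8.4), we obtain, for odd $a$,

$$(8.8)\qquad \bar E[\mu Ga-\ell a']=-\varepsilon^2\bar E\big[a'(\alpha_1G'+\alpha_2G^2)+aG(\beta_1G'+\beta_2G^2)\big]+O(\varepsilon^4).$$

**Part 2. The expansion.** For even $c\in\mathcal P$, put

$$\psi(x)=-\frac1{\ell m(x)}\int_0^x(c-\langle c\rangle)m\,dy .$$

Then $\psi$ is odd, and $\mu G\psi-\ell\psi'=c-\langle c\rangle$. In case (ii), $\psi$ is periodic. In case (i), $-\int_0^x$ can be replaced by $\int_x^\infty$, which shows that $\psi$ has polynomial growth. The equation then gives $\psi\in\mathcal P$.

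By (8.5), $\bar Ec=\langle c\rangle+O(\varepsilon^2)$ for every even $c\in\mathcal P$. Hence $\bar E$ can be replaced by $\langle\cdot\rangle$ on the right of (8.8).

Take $c=\varphi(G)$ and $a=\psi$ in (8.8). For $h\in\mathcal P$, we have $\langle h'\rangle=\nu\langle Gh\rangle$. Integrating by parts gives

$$\kappa=\big\langle\psi\,[-\alpha_1G''+(\nu\alpha_1-2\alpha_2+\beta_1)GG'+(\nu\alpha_2+\beta_2)G^3]\big\rangle .$$

Since $\operatorname{Cov}(c,h)=\ell\langle\psi h'\rangle$, this is (8.1).

**Part 3. The constants.** For the linear gain, $D=0$ and $S(u^2)=(u^2-1)/2$. The stated values follow.

For the limiter, work on $u>0$. Let $[\cdot]$ and $\operatorname{cov}$ denote the mean and covariance under the half-normal law. We use

$$(8.9)\qquad M'=uM-1,\qquad M(0)=1/\mu,\qquad [uh]=[h']+\mu h(0).$$

If $\phi$ is even and $w=S\phi$, then $[h'w']=\operatorname{cov}(h,\phi)$. Taking $h=Mw$ in (8.9) gives $w(0)=-\operatorname{cov}(\chi,\phi)$. Let $p=S|\chi|$, and note that $(u\chi-M-u)'=\chi$. Then

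$$[\chi w]=\operatorname{cov}(p,\phi),\qquad [uw]=\operatorname{cov}(u-\mu\chi,\phi),$$

$$[\chi w']=\operatorname{cov}(u\chi-M-u,\phi),\qquad [uw']=\operatorname{cov}(u^2/2,\phi).$$

It follows that

$$(8.10)\qquad \begin{aligned}e_1(\phi)&=-\operatorname{cov}(\nu p+\mu\chi,\ \phi),\\ e_2(\phi)&=\operatorname{cov}\big(\nu^2p+\nu\mu\chi+\nu(M-u\chi)+u^2/2,\ \phi\big).\end{aligned}$$

We need these for $\phi=\chi$ and $\phi=M$, extended evenly.

Direct integration gives $[M]=\mu$, $[uM]=1/2$ and $[u^2M]=2\mu/3$. In (8.9), take $h$ equal in turn to $\chi$, $u\chi$, $\chi^2$, $\chi M$, $M^2$, $uM^2$, $\chi M'$ and $\chi(uM'-M)$. This gives

$$[u\chi]=\mu,\quad [u^2\chi]=\ell+\tfrac12,\quad [u\chi^2]=2[\chi M],\quad [M^2]=\ell,$$

$$[uM^2]=2\mu-\tfrac1\mu,\quad [u^2M^2]=1-\ell,\quad [\chi M]=\tfrac1\mu-\mu,\quad [u\chi M]=\ell-\tfrac14 .$$

The arcsine law for the correlation of a clipped Gaussian process gives

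$$I_j:=\gamma(gS^jg)=\frac2\pi\int_0^\infty\frac{t^{j-1}}{(j-1)!}\arcsin(e^{-t})\,dt=\frac2{\pi j!}\int_0^{\pi/2}(-\ln\sin v)^jdv .$$

These integrals are classical [13]:

$$I_1=\ell=\ln2,\qquad I_2=\frac{\pi^2}{24}+\frac{\ell^2}2,\qquad I_3=\frac{\zeta(3)}4+\frac{\pi^2\ell}{24}+\frac{\ell^3}6 .$$

Finally, on $u>0$ and up to additive constants, $p=S\chi-\ell\chi$ and $S\chi'=-M-\mu\chi$. Each identity is checked by applying $Q$ and noting that the derivative at $0$ vanishes. The covariances in (8.10) are therefore as follows.

| $h$ | $\operatorname{cov}(h,\chi)$ | $\operatorname{cov}(h,M)$ |
|---|---|---|
| $\chi$ | $I_2-\ell^2\approx0.171007$ | $1/\mu-\mu-\mu\ell\approx-0.097622$ |
| $p$ | $I_3-2\ell I_2+\ell^3\approx0.070973$ | $-\operatorname{cov}(\chi,M+\mu\chi)\approx-0.038822$ |
| $M-u\chi$ | $\mu-1/\mu\approx-0.455430$ | $1/4$ |
| $u^2/2$ | $1/4$ | $-\mu/6$ |

Also, $\gamma(Dg\chi')=\nu(1/\mu-\mu)-1/2$. With $\mu\approx0.797885$ and $\nu\approx1.151104$, we obtain (8.2).

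**Part 4. The sign.** For the limiter, the three coefficients in (8.1) are positive by (8.2). For the linear gain, only the first term is present.

Let $\Phi(y)=\int_0^y\varphi$. Convexity and $\varphi(0)=0$ imply $y\Phi(y)\le y^2\varphi(y)/2$. Since $\langle\varphi(G)G'\rangle=\nu\langle G\Phi(G)\rangle$ and $\langle G'\rangle=\nu\langle G^2\rangle$,

$$\operatorname{Cov}\big(\varphi(G),\tfrac\nu2G^2-G'\big)=\nu\big\langle\tfrac12G^2\varphi(G)-G\Phi(G)\big\rangle+\tfrac\nu2\langle\varphi(G)\rangle\langle G^2\rangle>0 .$$

Next, $\operatorname{Cov}(\varphi(G),G^2)\ge0$, because both functions are nondecreasing in $|G|$.

It remains to show that $\operatorname{Cov}(\varphi(G),W)\ge0$ in the two limiter cases. If $G$ is nondecreasing, both functions are nondecreasing in $|x|$. If $G=b\sin x$ with $b>0$, condition on $|\cos x|=t$. The conditional mean of $W$ is

$$b^3\big[\tfrac23-(t-t^3/3)\tanh(\nu bt)\big].$$

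This is nonincreasing on $[0,1]$, and so is $\varphi(G)=\varphi(b\sqrt{1-t^2})$. The covariance is therefore nonnegative, and $\kappa>0$. Q.E.D.
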